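\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{Limits of Hierarchical Envelope Extraction: The Exact Ratio of Successive Forking and the Price of Hierarchy for $L_1$ Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how well the minimum $L_1$ drift splitting of a time series extends to a hierarchy. Gokcesu and Gokcesu split a signal into two envelopes and suggest splitting the resulting forks again. We compare this procedure with the best split into $k$ channels. Its worst case ratio is infinite below depth $k-1$, and is exactly $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ at every depth from $k-1$ on. We also find the exact ratio for forks of any arity. We then prove a lower bound for all hierarchical methods. No channel budget that depends only on $k$ allows a constant ratio, and with $O(k^A)$ channels, a ratio of $O(k^\varepsilon)$ requires $\varepsilon\geq 1/(12A)$. A polynomial time construction attains $\varepsilon=1/(A-3)$ for $A\geq4$, so the optimal exponent is $\Theta(1/A)$.
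\end{abstract}

\section{Introduction}

\subsection{Minimum Drift Splitting}
Gokcesu and Gokcesu \cite{gg} define the two envelopes of a time series by dividing its samples into two subsequences of least total $L_1$ drift. They compute this division with a Viterbi-like algorithm and bound its running time for several random inputs. For a finer decomposition, they propose running the method again on each fork, and they leave this proposal unanalyzed.

The proposal is attractive because its output is nested: each fine channel lies inside one coarse channel, so a single tree describes the signal at all resolutions. Its natural benchmark is $D_k$, the least drift of any division into $k$ subsequences. We ask how far successive forking can be from $D_k$, and how much any other nested decomposition can improve on it.

\subsection{Server Problems}
The quantity $D_k$ is the offline cost of the $k$-server problem \cite{mms} on the line with free initial positions. It can be computed in polynomial time by minimum cost flow or matching \cite{ckpv,rss}, and its size on pattern-avoiding inputs is studied in \cite{bko}. These works treat one value of $k$ at a time. The works in \cite{bejk,bbcj} use recursive request sequences on trees to prove lower bounds for algorithms that have extra servers. Those bounds come from the algorithm's ignorance of the future. In our setting, the whole signal is known and the only restriction is nestedness.

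\subsection{Hierarchical Clustering}
The factor lost by requiring nested solutions is called the price of hierarchy. It is a constant for the radius and diameter objectives \cite{dl}, and for $k$-median and $k$-means \cite{plaxton,lnrw}. Arutyunova and R\"oglin \cite{ar} show that it equals $4$ for the discrete radius and $3+2\sqrt2$ for the radius and the diameter. These results need no extra clusters. To our knowledge, the corresponding question for drift, or for server costs, has not been studied.

\subsection{Contributions and Organization}
We show that drift behaves very differently from these objectives, even in one dimension.
\begin{itemize}
\item Successive forking needs $2^{k-1}$ channels to have a finite ratio against $D_k$. Its ratio is then exactly $\binom{k-1}{\lfloor (k-1)/2\rfloor}\sim 2^k/\sqrt{2\pi k}$, and no greater fixed depth reduces it. With optimal $m$-way forks, the exact ratio is the largest coefficient of an explicit polynomial, and it remains exponential for each fixed $m$.
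\item For arbitrary hierarchies, no channel budget $f(k)$ gives a constant ratio, and $O(k^{1.07})$ channels give no finite ratio.
\item With $O(k^A)$ channels and $A\geq4$, the best exponent of $k$ in the ratio lies between $1/(12A)$ and $1/(A-3)$.
\end{itemize}

Several ingredients have precedents. Uncrossing appears in \cite[Lemma 1]{gg}, and its use to interlace optimal path systems of different sizes is known from last passage percolation \cite{bghh}. Building a hierarchy from a sparse sequence of optimal solutions is standard \cite{dl,lnrw}. Our count of channel--value incidences is analogous to the count of crosspoints in concentrators \cite{nm}, although we need a multiscale inequality to handle the extra channels.

Section~\ref{sec:formulation} gives the definitions. Section~\ref{sec:method} proves the upper bounds, and Section~\ref{sec:analysis} constructs the signals for the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

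\section{Problem Formulation}\label{sec:formulation}
The \emph{drift} of a finite real sequence $y$ is $V(y)=\sum_{t\geq2}|y_t-y_{t-1}|$. Let $x=\{x_t\}_{t=1}^T$ be a time series and $P$ a partition of $\{1,\ldots,T\}$. We call the classes of $P$, and also the corresponding subsequences of $x$, its \emph{channels}. The \emph{loss} of $P$ and the optimal loss are
\begin{align}
L(P)=\sum_{C\in P}V(x|_C),&& D_k(x)=\min_{|P|\leq k}L(P).
\end{align}
The objective of \cite{gg} is $D_2$.

A \emph{link} joins two successive samples of one channel, so $L(P)$ is the total length of the links. For a time interval $I$, let $L(P;I)$ be the total length of the links with both ends in $I$. We use two facts throughout. Deleting samples from a sequence cannot increase its drift, and $\sum_jL(P;I_j)\leq L(P;I)$ for disjoint subintervals $I_j$ of $I$.

\begin{definition}
A $k$-cover of $x$ consists of real sequences $c_1\leq\cdots\leq c_k$ of length $T$, ordered pointwise, such that $x_t\in\{c_{1,t},\ldots,c_{k,t}\}$ for all $t$. Its cost is $\sum_jV(c_j)$.
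\end{definition}

We write $\wedge$ and $\vee$ for the pointwise minimum and maximum. Since matching two pairs of reals in sorted order is optimal,
\begin{align}
V(a\wedge b)+V(a\vee b)\leq V(a)+V(b).\label{eq:uncross}
\end{align}

\begin{lemma}\label{lem:cover}
The least cost of a $k$-cover of $x$ is $D_k(x)$.
\begin{proof}
Given a cover, assign each $t$ to some $j$ with $c_{j,t}=x_t$. Channel $j$ is a subsequence of $c_j$, so the loss is at most the cost.

Given a partition, interpolate each channel linearly and extend it by constants at both ends. This preserves its drift. Add constant sequences if there are fewer than $k$ channels. Pointwise sorting can be done by repeated replacements $(a,b)\mapsto(a\wedge b,a\vee b)$. By \eqref{eq:uncross}, it yields a cover whose cost is at most the loss.
\end{proof}
\end{lemma}

\begin{definition}
An $m$-fork of a sequence takes an $m$-cover $a_1\leq\cdots\leq a_m$ of least cost and assigns each sample to some $a_i$ that passes through it. The $m$ subsequences, possibly empty, are its children.

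Successive forking with arities $m_1,\ldots,m_d\geq2$ starts from $x$ and, in step $i$, replaces every current channel with the children of an $m_i$-fork. We denote the final loss by $H(x)$.
\end{definition}

The procedure suggested in \cite{gg} is the case $m_i=2$.

\begin{remark}
A fork is an optimal partition with ties resolved in favor of non-crossing envelopes. We read \cite[Lemma 1]{gg} as this tie-breaking rule, since crossing optima can also exist. For example, $(1,2,0,1)$ has the optimal split $(1,1)$, $(2,0)$. Our upper bound holds for every choice of forks. Our lower bound holds even if crossing optima are allowed.
\end{remark}

The next definition covers every method with nested output.

\begin{definition}
A hierarchy is a sequence of partitions, each refining the previous one. Let $f,\rho:\{1,2,\ldots\}\to[1,\infty)$. A partition $P$ serves $k$ if
\begin{align*}
|P|\leq f(k)\quad\text{and}\quad L(P)\leq\rho(k)D_k(x).
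\end{align*}
The pair $(f,\rho)$ is achievable if every time series has a hierarchy in which every $k$ is served by some partition.
\end{definition}

\section{Methodology}\label{sec:method}

\subsection{Successive Forking}
Fix the arities and $k$. Put $k_1=k$ and
\begin{align}
n_i=\min(m_i,k_i),&& k_{i+1}=k_i-n_i+1.\label{eq:ki}
\end{align}
If $k\leq1+\sum_i(m_i-1)$, then $k_{d+1}=1$, and we define weights $w_1,\ldots,w_k$ by
\begin{align}
\sum_{j=1}^kw_jz^{j-1}=\prod_{i=1}^d\left(1+z+\cdots+z^{n_i-1}\right).\label{eq:weights}
\end{align}
Note that $w_1=w_k=1$. We will hand a cover of a channel down to its children, changing only the two outer sequences of each child. The following lemma pays for these changes.

\begin{lemma}\label{lem:interlace}
Let $a$ be an $m$-cover of $x$ of least cost, and let $c$ be any $k$-cover of $x$ with $k\geq m$. Then
\begin{align*}
\sum_{i=1}^mV(a_i\wedge c_i)&\leq\sum_{i=1}^mV(c_i),\\
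\sum_{i=1}^mV(a_i\vee c_{i+k-m})&\leq\sum_{i=1}^mV(c_{i+k-m}).
\end{align*}
\begin{proof}
Suppose $x_t=a_{i,t}=c_{j,t}$, and let $p=\min(i,j)\leq m$. Both $a_{p,t}$ and $c_{p,t}$ are at most $x_t$, and one of them equals $x_t$. Hence, the ordered sequences $a_i\vee c_i$, $1\leq i\leq m$, form an $m$-cover, and
\begin{align*}
\sum_{i=1}^mV(a_i\vee c_i)\geq\sum_{i=1}^mV(a_i).
\end{align*}
Together with \eqref{eq:uncross}, this gives the first inequality. Negating all sequences and reversing their numbering gives the second.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:forkupper}
If $k\leq1+\sum_i(m_i-1)$, then every $k$-cover $c$ of $x$ satisfies
\begin{align*}
H(x)\leq\sum_{j=1}^kw_jV(c_j).
\end{align*}
In particular, $H(x)\leq(\max_jw_j)D_k(x)$.
\begin{proof}
We use induction on $d$. If $d=0$, then $k=1$ and $c_1=x$. Let $d\geq1$ and $m=m_1$. If $k\leq m$, all weights are $1$. A fork never increases the loss, so $H(x)\leq D_m(x)\leq\sum_jV(c_j)$.

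Now let $k'=k-m+1\geq2$, and let $a$ be the cover used by the first fork. Consider the $k'$ ordered sequences
\begin{align}
a_i\wedge c_i,\ \ c_{i+1},\ \ldots,\ c_{i+k'-2},\ \ a_i\vee c_{i+k'-1}.\label{eq:childcover}
\end{align}
Restricted to the times of child $i$, they cover that child. Indeed, suppose $x_t=a_{i,t}=c_{j,t}$. If $j\leq i$, the first sequence equals $x_t$ at time $t$. If $j\geq i+k'-1$, the last one does. Otherwise, $c_j$ itself is in the list.

Let $w'_1,\ldots,w'_{k'}$ be the weights for $k'$ and $m_2,\ldots,m_d$. Apply the induction hypothesis to each child with the cover \eqref{eq:childcover}, and sum over $i$. The modified sequences have weights $w'_1=w'_{k'}=1$, so Lemma~\ref{lem:interlace} gives
\begin{align*}
H(x)\leq\sum_{i=1}^m\sum_{\ell=1}^{k'}w'_\ell V(c_{i+\ell-1})=\sum_{j=1}^kw_jV(c_j),
\end{align*}
where the equality is \eqref{eq:weights}. The last claim follows from Lemma~\ref{lem:cover}.
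\end{proof}
\end{theorem}

\subsection{Sparse Refinement}
A much better hierarchy is obtained by intersecting a few optimal partitions of the whole signal. We choose their sizes from the finest to the coarsest, according to the values $D_m(x)$.

\begin{theorem}\label{thm:sparse}
Let $\rho\geq1$ be nondecreasing and unbounded, and let
\begin{align*}
f(k)=\max\{m\rho(m):\rho(m)\leq k\rho(k)\}.
\end{align*}
Then $(f,\rho)$ is achievable.
\begin{proof}
Fix $x$. We claim that, for each real $n\geq1$, there is a hierarchy whose partitions have at most $n$ channels and which serves every $k$ with $k\rho(k)\leq n$. We use induction on $\lfloor\log_2n\rfloor$.

If there is no such $k$, take the one-channel partition. Otherwise, let $m$ minimize $\rho(m)D_m(x)$ subject to $m\rho(m)\leq n$. If $m=1$, the one-channel partition serves all the required $k$.

If $m\geq2$, then $1\leq\rho(m)\leq n/2$. Take the hierarchy for the budget $\rho(m)$, and let $P$ be its finest partition. Append the common refinement $Q$ of $P$ and an optimal partition into at most $m$ channels. Each optimal channel is cut into at most $|P|\leq\rho(m)$ subsequences. Thus, $|Q|\leq m\rho(m)\leq n$ and
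\begin{align*}
L(Q)\leq\rho(m)D_m(x)\leq\rho(k)D_k(x)
\end{align*}
whenever $k\rho(k)\leq n$. If $k\rho(k)\leq\rho(m)$, an earlier partition serves $k$. Otherwise, $|Q|\leq m\rho(m)\leq f(k)$, so $Q$ serves $k$. This proves the claim.

Take $n=T\rho(T)$, so that all $k\leq T$ are served. The partition that serves $T$ has zero loss, and $f$ is nondecreasing, so it also serves all $k>T$.
\end{proof}
\end{theorem}

\begin{remark}
This proof works in any metric space. Given the values of $\rho$, it needs only optimal partitions for $m\leq T$, so the hierarchy can be computed in polynomial time \cite[Lemma 1.2]{rss}.
\end{remark}

\section{Lower Bound Analysis}\label{sec:analysis}
We first show that Theorem~\ref{thm:forkupper} is exact. We then show that no hierarchy is much better than that of Theorem~\ref{thm:sparse}.

\subsection{Steering a Fork}
For a word $u$ over $\{1,\ldots,k\}$, let $u(v_1,\ldots,v_k)$ be the sequence obtained by substituting $v_j$ for the letter $j$. We say that $y$ \emph{contains} a sequence if some run of consecutive samples of $y$ is obtained from that sequence by repeating each entry one or more times. The next lemma plants any prescribed word in all children of a fork, whatever the rest of the signal is.

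\begin{lemma}\label{lem:steer}
Let $2\leq m\leq k$ and $\Delta>0$, and let $u$ be a nonempty word over $\{1,\ldots,k-m+1\}$. There is a word $U$ over $\{1,\ldots,k\}$ with the following property.

Suppose that $v_{j+1}-v_j\geq1$ for all $j$, that $y$ contains $U(v_1,\ldots,v_k)$, and that $\max y-\min y\leq\Delta$. Then every optimal partition of $y$ into at most $m$ channels has exactly $m$ channels, and they can be numbered so that channel $i$ contains $u(v_i,\ldots,v_{i+k-m})$.
\begin{proof}
Call two strictly increasing $m$-tuples over $\{1,\ldots,k\}$ adjacent if they differ in at most one coordinate. Every tuple is connected to $(1,\ldots,m)$, by lowering its coordinates from left to right. For fixed $i$, the tuples
\begin{align*}
(1,\ldots,i-1,\ \ \ell+i-1,\ \ k-m+i+1,\ldots,k)
\end{align*}
with $1\leq\ell\leq k-m+1$ are mutually adjacent. Hence, there is a walk $Z^1,\ldots,Z^n$ such that, for every $i$, the $i$th coordinates along some part of the walk spell $u$ with its letters increased by $i-1$. Fix an integer $M>2m\Delta$, read each tuple as a word, and set
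\begin{align*}
U=(Z^1)^M(Z^2)^M\cdots(Z^n)^M,
\end{align*}
where the outer powers denote repetition. In the occurrence of $U$ in $y$, we call the samples of $(Z^j)^M$ \emph{block} $j$, and the samples of one copy of $Z^j$ a \emph{round}.

Fix an optimal partition $P$. A round is \emph{clean} if no channel receives two different values in it. A round has $m$ values, so a clean round matches its values bijectively with $m$ channels.

Every block has a clean round. Otherwise, the loss inside the block is at least $M$. Reassign the block so that coordinate $i$ goes to channel $i$. The loss inside it becomes zero, and the at most $2m$ links entering or leaving it have total length at most $2m\Delta<M$. This contradicts optimality.

Choose a clean round $R_j$ in each block. Let $J$ be the interval from the start of $R_j$ to the end of $R_{j+1}$. Between these rounds, one coordinate changes its value from $p$ to $p'$, where possibly $p=p'$. We claim that
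\begin{align}
L(P;J)\leq|p-p'|.\label{eq:local}
\end{align}
To see this, give all samples of coordinate $i$ in $J$ to the channel that has coordinate $i$ in $R_j$. Then permute the channel names after $J$ so that every link leaving $J$ starts from the same value as before. The loss inside $J$ becomes $|p-p'|$, and all other link lengths are unchanged. Optimality gives \eqref{eq:local}.

For each level strictly between $p$ and $p'$, the number of channels above that level differs in $R_j$ and $R_{j+1}$, so some link in $J$ crosses it. These crossings use all the length allowed by \eqref{eq:local}. Thus, every link of positive length in $J$ lies in the closed interval between $p$ and $p'$. That interval contains the value of no other coordinate, because both tuples are strictly increasing. Consequently, each channel receives exactly the samples of one coordinate throughout $J$.

Applying this for all $j$, each channel follows one coordinate from $R_1$ to $R_n$. The choice of the walk now gives the result.
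\end{proof}
\end{lemma}

\subsection{Exact Ratio of Successive Forking}
We use Lemma~\ref{lem:steer} to send one of $k$ values to many channels. We then let this value move slowly, so that each of these channels pays for the movement.

\begin{theorem}\label{thm:forklower}
The following hold for every way of breaking ties among optimal partitions.
\begin{enumerate}
\item If $k\leq1+\sum_i(m_i-1)$, then for every $\eta>0$ there is an $x$ with $D_k(x)\leq1$ and $H(x)\geq\max_jw_j-\eta$.
\item If $k>1+\sum_i(m_i-1)$, there is an $x$ with $D_k(x)=0$ for which all $\prod_im_i$ final channels have positive drift.
\end{enumerate}
\begin{proof}
With $k_i$ as in \eqref{eq:ki}, let $e$ be the first index with $k_e\leq m_e$, or $e=d+1$ if there is none. Let $u_e=(1,\ldots,k_e)$. For $i=e-1,\ldots,1$, obtain $u_i$ from $u_{i+1}$ by Lemma~\ref{lem:steer} with the parameters $m_i$, $k_i$ and $\Delta=2k$.

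Suppose that $\max x-\min x\leq2k$ and that $x$ contains $u_1(v_1,\ldots,v_k)$, where $v_{j+1}-v_j\geq1$. Apply the lemma at each of the first $e-1$ steps. For every $(s_1,\ldots,s_{e-1})$ with $0\leq s_i<m_i$, we get a separate channel that contains
\begin{align}
(v_{s+1},\ldots,v_{s+k_e}),\qquad s=s_1+\cdots+s_{e-1}.\label{eq:planted}
\end{align}
In the second case, $e=d+1$ and $k_e\geq2$, so $x=u_1(1,\ldots,k)$ is as required.

In the first case, the polynomial in \eqref{eq:weights} equals
\begin{align*}
(1+\cdots+z^{k_e-1})\prod_{i<e}(1+\cdots+z^{m_i-1}).
\end{align*}
Hence, $v_j$ appears in $w_j$ of the sequences \eqref{eq:planted}. Later steps only refine the partition, so $v_j$ occurs in at least $w_j$ final channels.

Choose $j$ maximizing $w_j$, and a large integer $N$. Let $x$ be the concatenation, over $n=0,\ldots,N$, of the sequences $u_1(v_1,\ldots,v_k)$ with
\begin{align*}
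v_j=2j+n/N,&& v_i=2i\quad(i\neq j).
\end{align*}
Using one channel for each letter gives $D_k(x)\leq1$. Each of the $N+1$ values $2j+n/N$ occurs in at least $w_j$ final channels. A channel with $q$ of these values has drift at least $(q-1)/N$. Summing over the final channels,
\begin{align*}
H(x)\geq\frac{(N+1)w_j-\prod_im_i}{N},
\end{align*}
which tends to $w_j$ as $N\to\infty$.
\end{proof}
\end{theorem}

\begin{corollary}\label{cor:binary}
For successive two-way forking of depth $d$, the worst case ratio against $D_k$ is infinite if $d<k-1$, and is exactly
\begin{align*}
\binom{k-1}{\lfloor(k-1)/2\rfloor}
\end{align*}
if $d\geq k-1$. Even if the forking may be stopped adaptively at each channel, a finite ratio requires $2^{k-1}$ channels on some input.
\begin{proof}
For $d\geq k-1$, the polynomial in \eqref{eq:weights} is $(1+z)^{k-1}$. Theorems~\ref{thm:forkupper} and \ref{thm:forklower} give the ratios. For the last claim, let $k\geq2$ and use the second part of Theorem~\ref{thm:forklower} with $d=k-2$. All $2^{k-2}$ channels at this depth, and all their ancestors, take at least two values. Since $D_k(x)=0$, each of them has to be split.
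\end{proof}
\end{corollary}

\begin{remark}
If all arities equal $m$, the $k$ weights sum to at least $m^{\lfloor(k-1)/(m-1)\rfloor}$. The ratio is therefore at least $m^{\lfloor(k-1)/(m-1)\rfloor}/k$ at every depth. Extending the algorithm of \cite{gg} to any fixed number of envelopes leaves the ratio exponential.
\end{remark}

\subsection{A Multiscale Signal}
The previous argument used the optimality of each fork. We now construct a signal on which every partition with few channels and moderate loss spreads a typical value over many channels.

Fix integers $r\geq1$, $h\geq3r$ and $M\geq3$, and put $k=2^r$ and $K=2^h$. We use the $K$ values
\begin{align*}
\sum_{i=1}^hb_iM^i,\qquad b\in\{0,1\}^h.
\end{align*}
They are the leaves of a binary tree in which a node $u$ of height $g$ fixes $b_{g+1},\ldots,b_h$. Two values below $u$ differ by at most $2M^g$. If they lie below different children of $u$, they differ by at least $M^g/2$.

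For $0\leq s\leq r$, we define a sequence $W_{u,s}$. If $u$ is a leaf, it is a single sample with the value of $u$. If $u$ has the children $u0$ and $u1$, it is
\begin{align}
W_{u,s}=(W_{u0,s})^M(W_{u1,s})^M(W_{u0,s-1}W_{u1,s-1})^M,\label{eq:word}
\end{align}
where the third part is omitted when $s=0$. Every value below $u$ occurs in $W_{u,s}$. Let $W=W_{\mathrm{root},r}$.

\begin{lemma}\label{lem:cheap}
If $u$ has height $g$, then
\begin{align*}
D_{2^s}(W_{u,s})\leq4k(4^g-1)M^g.
\end{align*}
\begin{proof}
The case $g=0$ is clear. For $g\geq1$, the sequence \eqref{eq:word} consists of at most $4M$ pieces of height $g-1$, which we partition inductively. The pieces in the first two parts may use all $2^s$ channels. In the third part, one half of the channels is reserved for $u0$ and the other half for $u1$. The links inside the pieces have total length at most $16k(4^{g-1}-1)M^g$.

Each channel has at most $4M$ links between pieces. At most two of them pass from one child to the other, and these have length at most $2M^g$. The rest have length at most $2M^{g-1}$. Over all channels, this adds at most $12kM^g$, which gives the stated bound.
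\end{proof}
\end{lemma}

A partition has two options at each node. It can dedicate different channels to the two children, which uses up its channel budget. It can also share channels between them, but then the third part of \eqref{eq:word} forces it to use more channels for each value. A power sum with exponent slightly below $1$ accounts for both effects.

\begin{lemma}\label{lem:spread}
Let $P$ be a partition of $W$ with $|P|\leq K^{1/3}$ and $L(P)<M^{h+1}/2$. Then there are at least $Kk^{1/4}/2$ pairs $(C,v)$ such that the value $v$ occurs in the channel $C\in P$.
\begin{proof}
Let $\mu_u(C)$ be the fraction of the values below $u$ that occur anywhere in $C$. Then $\mu_u=(\mu_{u0}+\mu_{u1})/2$. Set
\begin{align*}
\delta&=\frac{r}{h\ln5}\in(0,1),& p&=1-\delta,\\
\alpha&=(1/3)^\delta,&\beta&=(5/3)^\delta-(1/3)^\delta.
\end{align*}
For $a\geq b\geq0$, H\"older's inequality gives $(a+b)^p\geq(5/6)^\delta a^p+(1/6)^\delta b^p$. Therefore, for all $a,b\geq0$,
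\begin{align}
\left(\frac{a+b}{2}\right)^p\geq\frac\alpha2(a^p+b^p)+\frac\beta2\max(a,b)^p.\label{eq:holder}
\end{align}
Define
\begin{align*}
G(g,s)=\sum_{i=0}^{\min(g,s)}\binom gi\alpha^{g-i}\beta^i.
\end{align*}
We claim the following. Let $u$ have height $g$, and let $I$ be a time interval on which $W$ reads $W_{u,s}$, with $L(P;I)<M^{g+1}/2$. Then the set $S$ of channels that meet $I$ satisfies
\begin{align}
\sum_{C\in S}\mu_u(C)^p\geq G(g,s).\label{eq:claim}
\end{align}

We use induction on $g$. Every value below $u$ occurs in $I$, so
\begin{align*}
\sum_{C\in S}\mu_u(C)^p\geq\sum_{C\in S}\mu_u(C)\geq1.
\end{align*}
This proves \eqref{eq:claim} if $g=0$ or $s=0$, since then $G(g,s)\leq1$.

Let $g,s\geq1$. In each of the three parts of \eqref{eq:word}, one of the $M$ repetitions has loss less than $M^g/2$. For the first two parts, the induction hypothesis gives
\begin{align}
\sum_{C\in S}\left(\mu_{u0}(C)^p+\mu_{u1}(C)^p\right)\geq2G(g-1,s).\label{eq:first}
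\end{align}
Consider the chosen repetition of $W_{u0,s-1}W_{u1,s-1}$. No channel meets both of its halves, because that would cost at least $M^g/2$. The induction hypothesis applies to each half, with disjoint subsets of $S$. Hence,
\begin{align}
\sum_{C\in S}\max\left(\mu_{u0}(C),\mu_{u1}(C)\right)^p\geq2G(g-1,s-1).\label{eq:second}
\end{align}
By \eqref{eq:holder}, \eqref{eq:first} and \eqref{eq:second}, the sum in \eqref{eq:claim} is at least
\begin{align*}
\alpha G(g-1,s)+\beta G(g-1,s-1)=G(g,s),
\end{align*}
which proves the claim.

Next, let $X$ be binomial with $h$ trials and success probability $\beta/(\alpha+\beta)=1-5^{-\delta}$. Then $\mathbb{E}X\leq h\delta\ln5=r$. Every binomial variable satisfies $\mathbb{P}(X\leq\lceil\mathbb{E}X\rceil)\geq1/2$ \cite{kb}. Thus,
\begin{align*}
G(h,r)=(\alpha+\beta)^h\,\mathbb{P}(X\leq r)\geq\tfrac12(5/3)^{\delta h}.
\end{align*}
The number of pairs in the statement is $K\lambda$, where $\lambda=\sum_{C\in P}\mu_{\mathrm{root}}(C)\geq1$. By \eqref{eq:claim} and H\"older's inequality,
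\begin{align*}
G(h,r)\leq|P|^\delta\lambda^p\leq2^{\delta h/3}\lambda.
\end{align*}
Since $\delta h=r/\ln5$, we obtain
\begin{align*}
\lambda\geq\frac12\exp\left(r\,\frac{\ln(5/3)-(\ln2)/3}{\ln5}\right).
\end{align*}
The coefficient of $r$ exceeds $0.1738$, while $(\ln2)/4<0.1733$. Hence, $\lambda\geq k^{1/4}/2$.
\end{proof}
\end{lemma}

\subsection{Arbitrary Hierarchies}
A value that is spread over many coarse channels stays spread in every refinement. A slow movement turns this into a loss, as it did in Theorem~\ref{thm:forklower}.

\begin{theorem}\label{thm:all}
Let $(f,\rho)$ be achievable. If $k\geq2$ and $K\geq f(k)^3$ are powers of two, then
\begin{align*}
\rho(K)\geq\tfrac12k^{1/4}\quad\text{and}\quad f(K)\geq\tfrac12k^{1/4}K.
\end{align*}
\begin{proof}
A signal with $k$ distinct values has $D_k=0$, so $f(k)\geq k$. We can therefore write $k=2^r$ and $K=2^h$ with $h\geq3r$. For a large integer $M$, let $x$ be the concatenation of the $M$ shifted copies
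\begin{align*}
W+n/M,\qquad n=0,\ldots,M-1.
\end{align*}
Using one channel for each leaf gives $D_K(x)\leq K$. To bound $D_k(x)$, partition each copy by Lemma~\ref{lem:cheap}. There are at most $kM$ links between copies, each of length at most $2M^h+1\leq4M^h$. Thus,
\begin{align*}
D_k(x)\leq4^{h+1}kM^{h+1}.
\end{align*}

Take a hierarchy in which $P$ serves $k$ and $Q$ serves $K$. Call a copy \emph{good} if the loss of $P$ inside it is less than $M^{h+1}/2$. All but at most $B=2\cdot4^{h+1}k\rho(k)$ copies are good, and $B$ does not depend on $M$.

Let $M>\max(B,\ K\rho(K)+1)$. Samples of different leaves differ by at least $M-1>L(Q)$, so each channel of $Q$ holds the samples of only one leaf. In particular, $|Q|\geq K>|P|$. The two partitions belong to one hierarchy, so $Q$ refines $P$.

Each channel of $Q$ thus determines one channel of $P$ and one leaf. By Lemma~\ref{lem:spread}, every good copy meets at least $Kk^{1/4}/2$ channels of $Q$. A good copy exists, which proves the bound on $f(K)$.

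Finally, a channel of $Q$ that meets $q$ copies has drift at least $(q-1)/M$. Summing over the channels,
\begin{align*}
K\rho(K)\geq L(Q)\geq\frac{(M-B)Kk^{1/4}/2-f(K)}{M}.
\end{align*}
Letting $M\to\infty$ proves the bound on $\rho(K)$.
\end{proof}
\end{theorem}

\subsection{Channels Against Ratio}
We now compare the lower bound with Theorem~\ref{thm:sparse}.

\begin{corollary}
A nondecreasing ratio $\rho\geq1$ is achievable with some channel budget $f$ if and only if it is unbounded.
\begin{proof}
Theorem~\ref{thm:sparse} gives sufficiency. Theorem~\ref{thm:all} with $k\to\infty$ gives necessity.
\end{proof}
\end{corollary}

\begin{corollary}\label{cor:poly}
Let $\varepsilon^*(A)$ be the infimum of all $\varepsilon\geq0$ for which some pair $f(k)=O(k^A)$, $\rho(k)=O(k^\varepsilon)$ is achievable. For every $A\geq4$,
\begin{align*}
\frac1{12A}\leq\varepsilon^*(A)\leq\frac1{A-3}.
\end{align*}
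Moreover, no pair with $f(k)=O(k^{1.07})$ is achievable, whatever $\rho$ is.
\begin{proof}
For $\rho(k)=k^\varepsilon$, Theorem~\ref{thm:sparse} gives $f(k)\leq k^{(1+\varepsilon)^2/\varepsilon}$. With $\varepsilon=1/(A-3)\leq1$, this exponent is $A-1+\varepsilon\leq A$.

Conversely, let $(f,\rho)$ be achievable with $f(k)=O(k^A)$ for some $A\geq1$. In Theorem~\ref{thm:all}, take the least admissible $K$, so that $K=O(k^{3A})$. If $\rho(K)=O(K^\varepsilon)$, the first inequality forces $3A\varepsilon\geq1/4$. For any $\rho$, the second inequality forces $3A(A-1)\geq1/4$, which fails for $A=1.07$.
\end{proof}
\end{corollary}

\begin{remark}
At $A=4$, sparse refinement has ratio $k$ with $k^4$ channels, whereas both quantities are exponential for successive forking. For the ratio $\rho(k)=(1+\log_2k)^2$, Theorem~\ref{thm:sparse} shows that $2^{O(\sqrt k\log k)}$ channels suffice, and Theorem~\ref{thm:all} shows that $2^{\Omega(k^{1/8})}$ are necessary when $k$ is a power of two.
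\end{remark}

\section{Conclusion}\label{sec:conclusion}
In this paper, we found the exact worst case ratio of the successive forking suggested in \cite{gg}, at every depth and for all arities. The ratio is exponential in $k$ because optimal forks can distribute one slowly moving component over exponentially many channels. Sparse refinement reduces the ratio and the number of channels to polynomials. No hierarchy can remove the polynomial loss, since the best exponent with $O(k^A)$ channels is $\Theta(1/A)$.

Three questions remain open. The first is the constant in Corollary~\ref{cor:poly}. The second is the least exponent $A$ that allows a finite ratio, which lies between $1.07$ and $4$. The third is how the ratios depend on $T$, since our bounds are worst cases over signals of unrestricted length.

\begin{thebibliography}{99}
\bibitem{gg} K. Gokcesu and H. Gokcesu, ``Nonparametric extrema analysis in time series for envelope extraction, peak detection and clustering,'' arXiv:2109.02082, 2021.
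\bibitem{mms} M. S. Manasse, L. A. McGeoch, and D. D. Sleator, ``Competitive algorithms for server problems,'' \emph{J. Algorithms}, vol. 11, 1990.
\bibitem{ckpv} M. Chrobak, H. Karloff, T. Payne, and S. Vishwanathan, ``New results on server problems,'' \emph{SIAM J. Discrete Math.}, vol. 4, 1991.
\bibitem{rss} S. Raghvendra, P. Shirzadian, and R. Sowle, ``Geometric bipartite matching based exact algorithms for server problems,'' arXiv:2504.06079, 2025.
\bibitem{bko} B. A. Berendsohn, L. Kozma, and M. Opler, ``Optimization with pattern-avoiding input,'' arXiv:2310.04236, 2023.
\bibitem{bejk} N. Bansal, M. Eli\'a\v{s}, {\L}. Je\.z, and G. Koumoutsos, ``The $(h,k)$-server problem on bounded depth trees,'' arXiv:1608.08527, 2016.
\bibitem{bbcj} M. Bienkowski, J. Byrka, C. Coester, and {\L}. Je\.z, ``Unbounded lower bound for $k$-server against weak adversaries,'' arXiv:1911.01592, 2019.
\bibitem{dl} S. Dasgupta and P. M. Long, ``Performance guarantees for hierarchical clustering,'' \emph{J. Comput. Syst. Sci.}, vol. 70, 2005.
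\bibitem{plaxton} C. G. Plaxton, ``Approximation algorithms for hierarchical location problems,'' \emph{J. Comput. Syst. Sci.}, vol. 72, 2006.
\bibitem{lnrw} G. Lin, C. Nagarajan, R. Rajaraman, and D. P. Williamson, ``A general approach for incremental approximation and hierarchical clustering,'' \emph{SIAM J. Comput.}, vol. 39, 2010.
\bibitem{ar} A. Arutyunova and H. R\"oglin, ``The price of hierarchical clustering,'' arXiv:2205.01417, 2022.
\bibitem{bghh} R. Basu, S. Ganguly, A. Hammond, and M. Hegde, ``Interlacing and scaling exponents for the geodesic watermelon in last passage percolation,'' \emph{Commun. Math. Phys.}, vol. 393, 2022.
\bibitem{nm} S. Nakamura and G. M. Masson, ``Lower bounds on crosspoints in concentrators,'' \emph{IEEE Trans. Comput.}, vol. C-31, 1982.
\bibitem{kb} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statistica Neerlandica}, vol. 34, 1980.
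\end{thebibliography}

\end{document}
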